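# AVERAGED MAJORANTS FOR NEWTON'S METHOD IN A BANACH SPACE WITH A CONVERGENCE STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer's theorem gives convergence of Newton's method when a Lipschitz majorant $L$ satisfies $L(p)\le p$ and $L'(p)^np\to0$. We ask when $L$ can be replaced in these two conditions by $(1-\theta)L_0+\theta L$, where $L_0$ is a center majorant. In general convergence structures no $\theta<1$ is admissible, even for quadratic majorants in finite dimensions. In Banach lattices with quadratic majorants, $\theta=1/2$ is admissible and no $\theta<1/4$ is. With piecewise quadratic majorants no $\theta<(\sqrt5-1)/2$ is admissible, even for the componentwise modulus on $\mathbb R^N$.

**A.M.S. (MOS) Subject Classification Codes.** 65J15, 65H10, 46B42.

**Key Words and Phrases.** Newton's method, convergence structure, center-Lipschitz condition, Banach lattice, optimality of convergence criteria.

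## 1. Introduction

We study Newton's method for a zero of an operator $F$ on a Banach space $X$, in the form

$$x_0=0,\qquad x_{n+1}=x_n+\sum_{i\ge0}(I-F'(x_n))^i(-F(x_n)).\tag{1}$$

Distances take values in an ordered Banach space. In this setting Meyer [7] unified the Kantorovich and monotone convergence theories by means of one majorant $L$.

Argyros [1] added a center majorant $L_0$ and imposed Meyer's conditions on a third operator $M$; see also [2]. His motivating case is that of a real norm, with $F'(0)=I$, $\|F(0)\|\le\eta$, Lipschitz constant $\ell$ and center-Lipschitz constant $\ell_0$. There the condition $2\ell\eta\le1$ becomes $(\ell+\ell_0)\eta\le1$, which says that $M=(L_0+L)/2$ has a fixed point. Argyros and Hilout [3] later reached

$$2\Phi(\ell_0,\ell)\,\eta\le1,\qquad \Phi(\ell_0,\ell)=\tfrac18\Big(4\ell_0+\sqrt{\ell_0\ell}+\sqrt{\ell_0\ell+8\ell_0^2}\Big).\tag{2}$$

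For vector-valued distances, the theorem of [1] needs a further hypothesis that involves the iterates. It is therefore natural to ask how much of the scalar improvement survives as a condition on the majorants.

Theorem 1 shows that in general convergence structures no fixed averaging survives. Theorem 2 shows that the mean $(L_0+L)/2$ does work in Banach lattices with quadratic majorants. Theorem 3 shows that its weight on $L$ cannot be lowered by more than a factor of two, and that the mean fails for piecewise quadratic majorants.

Our examples use chains of quadratic equations. Esparza, Kiefer and Luttenberger [5] used such chains to slow Newton's method down on positive polynomial systems. The cost of a sequence in Section 3 is a discrete form of the $L^1$–total variation functional studied in [4].

## 2. Semilocal Convergence in General Structures

Put $T=I-F$. The iterates (1) satisfy

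$$x_{n+1}=T(x_n)+T'(x_n)(x_{n+1}-x_n).\tag{3}$$

If $T'(x_n)$ is nilpotent, then (3) is equivalent to the step in (1).

**Definition 1** ([7], [1])**.** A *convergence structure* $(X,V,E)$ consists of real Banach spaces $X,V$ and a closed convex cone $E\subseteq X\times V$ with the following properties. The space $V$ is ordered by a closed convex cone $C$ on which its norm is monotone, and $\{0\}\times C\subseteq E\subseteq X\times C$. For $x$ in the projection $D$ of $E$ to $X$, the infimum $|x|=\inf\{r:(x,r)\in E\}$ exists and $\|x\|\le\|\,|x|\,\|_V$.

We write $U(p)=\{x:(x,p)\in E\}$. A positive operator $N$ *bounds* $A\in L(X)$ if $(x,r)\in E$ implies $(Ax,Nr)\in E$. A $C^1$ map on $[0,p]$ is *order convex* if its derivative is increasing.

**Definition 2.** Let $F$ be $C^1$ near $U(p)$. Let $L_0$ and $L-L_0$ be order convex on $[0,p]$, with $L(0)=L_0(0)$ and $L'(0)=L_0'(0)$. The pair $(L_0,L)$ *majorizes* $F$ on $U(p)$ if, for $x,y,z\in D$ with $|x|\le p$ and $|y|+|z|\le p$,

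$$(T(0),L_0(0))\in E,\qquad L_0'(0)\text{ bounds }T'(0),\tag{4}$$

$$L_0'(|x|)-L_0'(0)\text{ bounds }T'(x)-T'(0),\tag{5}$$

$$L'(|y|+|z|)-L'(|y|)\text{ bounds }T'(y+z)-T'(y).\tag{6}$$

The pair is *quadratic* if

$$L_0(r)=a+Kr+\tfrac12B_0(r,r),\qquad L(r)=a+Kr+\tfrac12B(r,r),$$

where $a\ge0$, $K$ is a positive operator, and $B_0$ and $\Delta=B-B_0$ are bounded, symmetric, positive bilinear maps.

**Definition 3.** A weight $\theta\in[0,1]$ is *admissible* for a class of such problems if (1) is well defined and converges to a zero of $F$ whenever $M=(1-\theta)L_0+\theta L$ satisfies

$$M(p)\le p,\qquad M'(p)^np\to0.\tag{7}$$

Conditions (4)–(7) imply hypotheses (25)–(32) of [1]. Meyer's theorem [7] says that $\theta=1$ is admissible in every convergence structure. Since $M$ and $M'$ increase with $\theta$, any weight above an admissible weight is admissible.

As in [1] and [7], the hypotheses concern only $U(p)$. In each counterexample an iterate leaves $U(p)$, and the following lemma turns this into nonconvergence. Call $T$ *triangular* if each coordinate of $T(x)$ depends only on earlier coordinates of $x$.

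**Lemma 1.** *Let $T\in C^1(\mathbb R^N\to\mathbb R^N)$ be triangular, and let the last coordinate $\zeta$ satisfy $\zeta\le\beta$ on $U(p)$. Suppose that $\zeta(x_n)=0$ for $n<m$, that $\xi=\zeta(x_m)>\beta$, and that the other coordinates of $x_n$ are constant for $n\ge m$. Then we can add a $C^\infty$ function of $\zeta$ to the last coordinate of $T$ so that $T$ and $T'$ are unchanged on $U(p)$, (1) is well defined, and $x_{n+2}=x_n\ne x_{n+1}$ for $n\ge m$.*

*Proof.* Let $\omega=\zeta(T(x_m))$, and note that $\beta\ge0$. Add a function $\chi(\zeta)$ that vanishes for $\zeta\le\beta$ and satisfies

$$\chi(\xi)=\xi+1-\omega,\qquad \chi(\xi+1)=\xi-\omega,\qquad \chi'(\xi)=\chi'(\xi+1)=0.$$

By (3), the points $x_0,\dots,x_m$ are unchanged, and afterwards $\zeta$ alternates between $\xi+1$ and $\xi$. Every $T'(x_n)$ is still nilpotent. □

The main negative result concerns majorants that differ in a single coefficient.

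**Theorem 1.** *Let $0\le\rho\le\mu<1$. There exist a finite-dimensional convergence structure with $V=\mathbb R^N$, $C=\mathbb R^N_+$ and polyhedral $E$, an operator $F\in C^\infty(X\to X)$, a point $p\in C$, and quadratic maps*

$$Q_t(r)=Q_0(r)+t\,r_i^2e_j\qquad(i,j\text{ fixed})$$

*such that:*

1. *$(L_0,L)=(Q_\rho,Q_1)$ is a quadratic pair that majorizes $F$ on $U(p)$;*
2. *$M=Q_\mu$ satisfies $M(p)=p$, and $M'(p)$ is nilpotent;*
3. *the sequence (1) is well defined and ends in a cycle of period two.*

*Consequently, in general convergence structures the only admissible weight is $\theta=1$, even for quadratic pairs.*

*Proof.* **The structure.** Choose $k\ge1$ with

$$\tfrac32\mu^{2^k}<2^{-k-6}.\tag{8}$$

Let $X=\mathbb R^{2k+5}$ have coordinates $u,v,\alpha_0,\gamma_0,\dots,\alpha_k,\gamma_k,\zeta$. Let $D$ be the cone on which all coordinates except $\zeta$ are nonnegative. Put

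$$\kappa_j=2^{j+1},\qquad \phi_j=\gamma_j-\kappa_j\alpha_j.$$

Index the components of $V=\mathbb R^{3k+7}$ by the linear forms $f=u,v,\alpha_j,\gamma_j,\phi_j,\zeta,-\zeta$, and set

$$E=\{(x,r)\in D\times C:\ f(x)\le r_f\text{ for all these }f\}.$$

Then $|x|_f=f(x)^+$, and Definition 1 holds with maximum norms.

**An auxiliary function.** Write $\kappa=\kappa_k$ and $\tau=1/(4\kappa)$. Choose $g\in C^\infty(\mathbb R)$ with

$$g=0\text{ on }(-\infty,1-\tau],\qquad 0\le g'\le1,\qquad g(1)=\tau/2.$$

Choose $\delta>0$ with $\delta|g''|\le\tau/4$ on $[0,3/2]$, and put

$$h(\alpha,\gamma)=\delta(1-e^{-\gamma/\delta})g(\alpha)-2\kappa\int_0^\alpha g-\frac\tau8\alpha^2.$$

Both $h$ and its gradient vanish at the origin. On $[0,3/2]\times[0,1]$ we have

$$\lambda:=h_{\alpha\gamma}=g'(\alpha)e^{-\gamma/\delta}\in[0,1],\qquad h_{\alpha\alpha}\le-2\kappa\lambda,\qquad h_{\gamma\gamma}\le0.\tag{9}$$

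Since $\int_0^1g\le\tau^2/2$, we also have

$$h(1,0)+h_\gamma(1,0)\ge\frac\tau2-\kappa\tau^2-\frac\tau8=\frac\tau8=2^{-k-6}.\tag{10}$$

Let $2A$ bound the absolute values of the second partial derivatives of $h$ on this rectangle.

**The operators.** The table defines $T$, $Q_t$ and $p$, with $1\le j\le k$. The entries $f\circ T$ for $f=\phi_0,\phi_j,-\zeta$ follow from the other rows.

| $f$ | $f\circ T$ | $Q_t(r)_f$ | $p_f$ |
|---|---|---|---|
| $u$ | $1$ | $1$ | $1$ |
| $v$ | $u^2$ | $r_u^2$ | $1$ |
| $\alpha_0$ | $uv+\frac12(1-\rho)(1-u)v^2$ | $r_ur_v+\frac12r_v^2$ | $3/2$ |
| $\gamma_0$ | $v^2$ | $r_v^2$ | $1$ |
| $\phi_0$ | $\rho v^2+(1-\rho)uv^2-2uv$ | $t\,r_v^2$ | $\mu$ |
| $\alpha_j$ | $\alpha_{j-1}\gamma_{j-1}$ | $r_{\alpha_{j-1}}r_{\gamma_{j-1}}$ | $3/2$ |
| $\gamma_j$ | $\gamma_{j-1}^2$ | $r_{\gamma_{j-1}}^2$ | $1$ |
| $\phi_j$ | $\phi_{j-1}^2-\kappa_{j-1}^2\alpha_{j-1}^2$ | $r_{\phi_{j-1}}^2$ | $\mu^{2^j}$ |
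| $\zeta$ | $h(\alpha_k,\gamma_k)$ | $r_{\alpha_k}r_{\phi_k}$ | $\frac32\mu^{2^k}$ |
| $-\zeta$ | $-h(\alpha_k,\gamma_k)$ | $A(r_{\alpha_k}+r_{\gamma_k})^2$ | $25A/4$ |

Both $T$ and $Q_t$ are triangular, and $Q_\mu(p)=p$. This proves assertion 2. Also $T'(0)=0$, and (4) holds.

**The majorant conditions.** Let $B=Q_1''$. We claim that

$$\big(T''(y)(z,\tilde z),\ B(|z|,|\tilde z|)\big)\in E\qquad(y\in U(p),\ z,\tilde z\in D).\tag{11}$$

A tilde will denote the value of a form at $\tilde z$. Recall that $0\le u,v\le1$ on $U(p)$.

- In the rows $u,v,\alpha_j,\gamma_j$ with $0\le j\le k$, the Hessian of $f\circ T$ lies entrywise between $0$ and the Hessian of $(Q_1)_f$. This also gives $T''(y)(z,\tilde z)\in D$.
- In the row $\phi_0$ we have $\partial_{uu}=0$, $\partial_{uv}\le0$ and $\partial_{vv}\le2$.
- In the row $\phi_j$ with $j\ge1$, drop the index $j-1$. On $D$ we have $\phi^-\le\kappa_{j-1}\alpha$. Hence $\phi\tilde\phi-\kappa_{j-1}^2\alpha\tilde\alpha\le\phi^+\tilde\phi^+$.
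- In the row $\zeta$, drop the index $k$. By (9), the second derivative is at most $\lambda(\alpha\tilde\phi+\tilde\alpha\phi)\le\alpha\tilde\phi^++\tilde\alpha\phi^+$.
- The row $-\zeta$ follows from the choice of $A$.

This proves (11). Integration along a segment gives (6). Integration from $0$ gives (5) in every row except $\phi_0$. In that row,

$$\partial_u(\phi_0\circ T)=(1-\rho)v^2-2v\le0,$$

$$\partial_v(\phi_0\circ T)=2\rho v+2(1-\rho)uv-2u\le2\rho v,$$

which is (5) for $Q_\rho$. Assertion 1 follows.

**The iterates.** Say that a coordinate *switches at $m$* if its value at $x_n$ is $0$ for $n<m$ and $1$ for $n\ge m$. By (3), the coordinates $u,v,\alpha_0,\gamma_0$ switch at $1,2,2,3$, respectively. If $\alpha_{j-1}$ switches at $m$ and $\gamma_{j-1}$ at $m+1$, then (3) shows that $\alpha_j$ switches at $m+1$ and $\gamma_j$ at $m+2$.

Thus $\alpha_k$ switches at $k+2$ and $\gamma_k$ at $k+3$. Hence $\zeta(x_n)=0$ for $n<k+3$, whereas (8) and (10) give

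$$\zeta(x_{k+3})=h(1,0)+h_\gamma(1,0)>p_\zeta.$$

Lemma 1 now gives assertion 3 and preserves assertions 1 and 2. For the last statement of the theorem, take $\mu=\rho+\theta(1-\rho)$. □

**Remark 1.** (a) The theorem also excludes nonlinear averaging of coefficients. Let $\Phi$ be positively homogeneous, with $\Phi(1,1)=1$ and $\rho\le\Phi(\rho,1)<1$ for some $\rho\ge0$. If $M$ is formed by applying $\Phi$ to corresponding coefficients of $L_0$ and $L$, then (7) does not imply convergence. In particular, (2) has no coefficientwise extension to all convergence structures.

(b) Our examples do not contradict Theorem 1 of [1], which has the additional hypothesis (33). They do show that (33) cannot be replaced by the mere existence of the iterates, as is proposed in Remark 3(c) of [1].

## 3. Convergence in Banach Lattices

Now let $X=V$ be a Banach lattice, with $E=\{(x,r):-r\le x\le r\}$. Then $|x|$ is the lattice modulus and $U(p)=[-p,p]$. This covers componentwise estimates in $\mathbb R^N$ and pointwise estimates in spaces of continuous or integrable functions.

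**Theorem 2.** *Let a quadratic pair $(L_0,L)$ majorize $F$ on $U(p)$ in a Banach lattice, and let $M=(L_0+L)/2$ satisfy (7). Then $b=\lim M^n(0)$ exists. The sequence (1) is well defined, stays in $U(b)$, and converges to the only zero $x^*$ of $F$ in $U(p)$. Moreover,*

$$|x^*-x_n|\le b-M^n(0)\le M'(p)^np\qquad(n\ge0).\tag{12}$$

By Theorem 1, the proof must use more than Definition 1. The extra tool is the median of three lattice elements. It lets us charge an isolated excursion of the iterates less than its total variation.

We begin with some consequences of the hypotheses. Order convexity gives

$$0\le M^{n+m}(0)-M^n(0)\le M^n(p)-M^n(0)\le M'(p)^np.$$

So $b$ exists, $M(b)=b\le p$, and the second inequality in (12) holds. Next, for $x,y\in U(p)$ and $z\in X$,

$$|T'(x)z|\le L_0'(|x|)|z|,\qquad |(T'(x)-T'(y))z|\le B(|x-y|,|z|).\tag{13}$$

The first bound follows from (4) and (5). For the second, take $x,y\in\lambda U(p)$ with $\lambda<1$, apply (6) to a fine subdivision of the segment between them, and let $\lambda\to1$. We write $\bar B=M''=B_0+\frac12\Delta$.

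**Definition 4.** A *splitting* of a sequence $(y_n)_{n\ge0}$ is a decomposition $y_n=g_n+w_n$ such that $g_0=w_0=0$, and such that $w_n$ and $c_n=g_{n+1}-g_n$ vanish for large $n$. Its *cost at index $n$* is $|c_n|+\frac43|w_n|$. Let $\sigma_n$ be the sum of the costs at indices $\ge n$. The sequence is *controlled* if it has a splitting with $\sigma_n\le b-M^n(0)$ for all $n$.

A controlled sequence lies in $U(b)$ and satisfies

$$|y_m-y_n|\le\sigma_n\le b-M^n(0)\qquad(m\ge n).\tag{14}$$

**Lemma 2.** *Under the hypotheses of Theorem 2, if $(y_n)$ is controlled, then so is the sequence*

$$\hat y_0=0,\qquad \hat y_{n+1}=T(y_n)+T'(y_n)(y_{n+1}-y_n).\tag{15}$$

*Proof.* Fix a splitting as in Definition 4, and let $t_n=\sigma_0-\sigma_n$ be its total cost at indices below $n$. Define

$$P_n=T'(y_n)c_n,\qquad Q_n=T(g_{n+1})-T(g_n)\qquad(n\ge0),$$

$$R_n=T'(y_{n-1})w_n,\qquad S_n=T(y_n)-T(g_n)-T'(y_n)w_n\qquad(n\ge1),$$

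and put $S_0=0$. Then

$$\hat y_{n+1}=T(0)+\sum_{i<n}Q_i+P_n+R_{n+1}+S_n.$$

So $\hat y$ is the sum of $(0,T(0),T(0),\dots)$ and finitely many nonzero sequences of two kinds:

- $\mathrm I_n$ is $0$ up to time $n$, equals $P_n$ at time $n+1$, and equals $Q_n$ afterwards.
- $\mathrm{II}_n$, for $n\ge1$, equals $R_n$ at time $n$ and $S_n$ at time $n+1$, and is $0$ otherwise.

Fix $n$, omit it from $P,Q,R,S$, and write $c=|c_n|$ and $w=|w_n|$. All points used below lie in $U(b)$. We use the fact that an inequality between lattice-linear expressions holds in every Banach lattice if it holds in $\mathbb R$ [6, Section 1.d].

**Cost of $\mathrm I_n$.** Let $o=\operatorname{med}(0,P,Q)$. Split $\mathrm I_n$ by taking its $g$-part to be $0$ up to time $n$, then $o$, and then $Q$ forever. The total cost is

$$|o|+|Q-o|+\tfrac43|P-o|\ \le\ |Q|\vee\big|\tfrac43P-\tfrac13Q\big|\vee\big|Q-\tfrac43P\big|.\tag{16}$$

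In $\mathbb R$, the three terms correspond to $P$ lying between $0$ and $Q$, beyond $Q$, or on the other side of $0$.

Put $q(t)=T'(g_n+tc_n)c_n$, so that $Q=\int_0^1q$, and put $\Lambda=L_0'(t_n)c$. By (13),

$$|q(t)|\le\Lambda+tB_0(c,c),\qquad |P|\le\Lambda+B_0(c,w),$$

$$|q(t)-P|\le B(c,w)+tB(c,c).$$

The first two terms on the right of (16) therefore satisfy

$$|Q|\le\Lambda+\tfrac12B_0(c,c),$$

$$\big|P+\tfrac13(P-Q)\big|\le\Lambda+B_0(c,w)+\tfrac13B(c,w)+\tfrac16B(c,c).$$

For the third term, write

$$Q-\tfrac43P=\int_0^{2/3}(q-P)+\int_{2/3}^1q-\tfrac23P.$$

This gives

$$\big|Q-\tfrac43P\big|\le\Lambda+\tfrac43\bar B(c,w)+\tfrac12B_0(c,c)+\tfrac29\Delta(c,c).$$

Combining the three bounds, we obtain

$$\operatorname{cost}(\mathrm I_n)\le M'(t_n)c+\tfrac43\bar B(c,w)+\tfrac12\bar B(c,c).\tag{17}$$

**Cost of $\mathrm{II}_n$.** Let $o=\operatorname{med}(0,R,S)$. Take the $g$-part to be $o$ at times $n$ and $n+1$, and $0$ otherwise. The total cost is

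$$2|o|+\tfrac43|R-o|+\tfrac43|S-o|\ \le\ \tfrac43\Big(|R-S|\vee\big|R+\tfrac12S\big|\vee\big|\tfrac12R+S\big|\Big).\tag{18}$$

In $\mathbb R$, the first term covers opposite signs, and the other two cover equal signs.

Put $k(t)=T'(g_n+tw_n)w_n$, so that $S=\int_0^1k-k(1)$. Let

$$z=|c_{n-1}|+|w_{n-1}|,\qquad \Gamma=L_0'(t_{n-1}+z)w.$$

By (13),

$$|R|\le L_0'(t_{n-1}+|w_{n-1}|)w\le\Gamma,$$

$$|k(t)|\le L_0'(t_{n-1}+|c_{n-1}|)w+tB_0(w,w)\le\Gamma+tB_0(w,w),$$

$$|k(t)-R|\le B(z,w)+tB(w,w),\qquad |k(t)-k(1)|\le(1-t)B(w,w).$$

For the first term in (18), use the identity

$$R-S=\int_0^{1/3}(R-k)+\int_{1/3}^1(k(1)-k)+\tfrac23R+\tfrac13k(1).$$

The last two summands together have modulus at most

$$L_0'(t_{n-1})w+\tfrac23B_0(z,w)+\tfrac13B_0(w,w),$$

and the two integrals together have modulus at most $\frac13B(z,w)+\frac5{18}B(w,w)$. Hence

$$|R-S|\le\Gamma+\tfrac13\Delta(z,w)+\tfrac{11}{18}B_0(w,w)+\tfrac5{18}\Delta(w,w).$$

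For the second term, $|S|\le\frac12B(w,w)$ gives

$$\big|R+\tfrac12S\big|\le\Gamma+\tfrac14B(w,w).$$

For the third, bound $|k(t)-k(1)|$ by $|k(t)|+|k(1)|$ on $[0,\frac14]$, and by $(1-t)B(w,w)$ on $[\frac14,1]$. This gives

$$\big|\tfrac12R+S\big|\le\Gamma+\tfrac9{16}B_0(w,w)+\tfrac9{32}\Delta(w,w).$$

Since $t_{n-1}+z\le t_n$, we have $\Gamma+\frac12\Delta(z,w)\le M'(t_n)w$. So all three terms are at most $M'(t_n)w+\frac23\bar B(w,w)$, and

$$\operatorname{cost}(\mathrm{II}_n)\le\tfrac43M'(t_n)w+\tfrac89\bar B(w,w).\tag{19}$$

**Summation.** Because $t_{n+1}=t_n+c+\frac43w$, the right sides of (17) and (19) add up to exactly $M(t_{n+1})-M(t_n)$. The splittings of $\mathrm I_n$ and $\mathrm{II}_n$ have no cost at indices above $n+1$. The sequence $(0,T(0),T(0),\dots)$ costs at most $M(0)$, all at index $0$.

Adding these splittings gives a splitting of $\hat y$ with $\hat\sigma_0\le M(\sigma_0)\le b$. By order convexity and monotonicity of $M$, it also satisfies

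$$\hat\sigma_{n+1}\le M(\sigma_0)-M(\sigma_0-\sigma_n)\le M(b)-M(b-\sigma_n)\le b-M^{n+1}(0).\qquad\square$$

*Proof of Theorem 2.* Start from the zero sequence and apply (15) repeatedly. By Lemma 2, the resulting sequences $y^{(j)}$ are all controlled. We show by induction on $n$ that $x_n$ is well defined and that $y^{(j)}_n\to x_n$ as $j\to\infty$. This is clear for $n=0$.

Assume it for $n$, so that $x_n\in U(b)$. Put $A=T'(x_n)$ and $f=T(x_n)-Ax_n$. Then

$$y^{(j+1)}_{n+1}=Ay^{(j)}_{n+1}+f+o(1)\qquad(j\to\infty).$$

By (13), $|A^iy|\le M'(p)^ip$ for $y\in U(p)$. Iterating the last relation $i$ times therefore gives

$$\limsup_{j\to\infty}\Big\|y^{(j)}_{n+1}-\sum_{l<i}A^lf\Big\|\le\|M'(p)^ip\|.$$

The right side tends to $0$ as $i\to\infty$. So $y^{(j)}_{n+1}$ is a Cauchy sequence, and its limit $y\in U(b)$ satisfies $y=Ay+f$.

The vector $s=y-x_n$ satisfies $s=As-F(x_n)$ and $|A^is|\le2M'(p)^ip\to0$. Hence $s=\sum_{i\ge0}A^i(-F(x_n))$, which says that $y=x_{n+1}$. This completes the induction.

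Passing to the limit in (14) shows that $(x_n)$ is a Cauchy sequence and that its limit $x^*$ satisfies (12). By (3), $F(x^*)=0$. Any other zero $x^{**}\in U(p)$ satisfies $|x^*-x^{**}|\le L_0'(p)|x^*-x^{**}|$. Thus $|x^*-x^{**}|\le2M'(p)^ip\to0$, and $x^{**}=x^*$. □

We next show that there is little room to improve Theorem 2.

**Theorem 3.** *Consider the spaces $X=V=\mathbb R^N$, for all $N$, with the componentwise modulus.*

(a) *No weight $\theta<1/4$ is admissible for quadratic pairs.*

(b) *No weight $\theta<(\sqrt5-1)/2$ is admissible for piecewise quadratic $C^1$ pairs. The weight $1/2$ already fails in $\mathbb R^5$.*

*In both cases the counterexamples have a well-defined Newton sequence that ends in a cycle of period two.*

*Proof.* For $s\in\{1,2\}$ define $\psi_s$ by

$$\psi_s(0)=0,\qquad \psi_s'(v)=\max(-1,\,1-2s|v|).$$

Then $|\psi_s'|\le1$, and $\psi_s'$ is $2s$-Lipschitz. Also $\psi_1(1)=0$ and $\psi_2(1)=-\frac12$.

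In coordinates $(u,v,z_0,\dots,z_k)$ put

$$T=\big(1,\ u^2,\ u\psi_s(v),\ \pm H_1(z_0),\ \dots,\ \pm H_k(z_{k-1})\big),$$

$$L_0(r)=\big(1,\ r_u^2,\ r_ur_v,\ H_1(r_{z_0}),\ \dots,\ H_k(r_{z_{k-1}})\big),$$

$$L(r)=L_0(r)+s\,r_v^2e_{z_0}.$$

Each $H_j$ will be either $r^2$ or a positive multiple of $((r-r_0)^+)^2$ with $r_0>0$. In both cases $H_j(0)=H_j'(0)=0$, and

$$|H_j'(y+z)-H_j'(y)|\le H_j'(|y|+|z|)-H_j'(|y|).$$

Set

$$p=(1,1,b_0,\dots,b_k),\qquad b_0=1+s\theta,\qquad b_j=H_j(b_{j-1}).$$

On $U(p)$, the gradient $(\psi_s(v),u\psi_s'(v))$ is bounded componentwise in modulus by $(|v|,|u|)$. Its increments are bounded by

$$\big(|v-\tilde v|,\ |u-\tilde u|+2s|v-\tilde v|\big).$$

Hence (4)–(6) hold. Moreover, $M(p)=p$ and $M'(p)$ is nilpotent.

By (3), the coordinate $z_j$ of $x_n$ is $0$ for $n<j+2$. It equals a number $\xi_j$ for $n=j+2$ and a number $\omega_j$ for $n>j+2$. Here $\xi_0=1$, $\omega_0=\psi_s(1)$, and

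$$\xi_j=\pm\big[H_j(\xi_{j-1})+H_j'(\xi_{j-1})(\omega_{j-1}-\xi_{j-1})\big],\qquad \omega_j=\pm H_j(\omega_{j-1}).\tag{20}$$

By Lemma 1, it suffices to arrange that $\xi_k>b_k$.

(a) Take $s=2$ and $H_j(r)=r^2$, with all signs positive except the last. For a positive sign, (20) gives $\omega_j=\omega_{j-1}^2$ and $\omega_j-\xi_j=(\omega_{j-1}-\xi_{j-1})^2$. Therefore

$$\xi_k=(3/2)^{2^k}-(1/2)^{2^k},\qquad b_k=(1+2\theta)^{2^k}.$$

If $\theta<1/4$, then $\xi_k>b_k$ for large $k$.

(b) Take $s=1$ and all signs negative. As long as $b_{j-1}>1$, put

$$H_j(r)=\frac{\big((b_{j-1}r-1)^+\big)^2}{b_{j-1}^2-1}.$$

Then $H_j'(1)-H_j(1)=1$. So (20) gives $\xi_j=1$ and $\omega_j=0$ at every stage, while

$$b_j=b_{j-1}^2-1.$$

If $1<b_0<(1+\sqrt5)/2$, these numbers decrease until some $b_k\le1$. The equality $b_k=1$ occurs for only countably many $\theta$. We avoid these values, and $\theta=0$, by increasing $\theta$ slightly, since a counterexample for a larger weight also serves for a smaller one. Then $b_k<1=\xi_k$.

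For $\theta=1/2$ the values are $b_0=3/2$, $b_1=5/4$ and $b_2=9/16$. So $k=2$ and $N=5$. □

**Remark 2.** Theorems 1 and 3(b) show that neither the lattice hypothesis nor the quadratic hypothesis can simply be dropped from Theorem 2. For quadratic pairs on Banach lattices, the infimum of the admissible weights lies in $[1/4,1/2]$. We have not determined its exact value.

We close with a system for which the averaged condition holds and Meyer's condition fails.

**Example 1.** On $\mathbb R^3$ let

$$T(u,v,z)=\big(1,\ u^2,\ u\psi_1(v)+z^2/7\big),\qquad p=(1,1,3).$$

As in the proof of Theorem 3, $F=I-T$ is majorized on $U(p)$ by

$$L_0(r)=\big(1,\ r_1^2,\ r_1r_2+r_3^2/7\big),\qquad L(r)=L_0(r)+r_2^2e_3.$$

The inequality $L(r)\le r$ would force $2+r_3^2/7\le r_3$, which has no real solution. On the other hand, $M=(L_0+L)/2$ satisfies $M(p)=(1,1,39/14)\le p$, and $M'(p)$ has spectral radius $6/7$. Hence Theorem 2 applies.
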